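\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Error function based neural network approximation:\\
sharp fractional rates and their converse at a single point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Anastassiou's error function based neural network operators at one
fixed point $x$. His main fractional inequality is obtained with $1/n$ in place
of $n^{-\beta}$, without the tail term, and with the best constants. Our
principal result is a converse which uses the network outputs at the single
point $x$ only. For functions of global smoothness $\gamma$ and irrational $x$,
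a remainder of order $n^{-s}$ at $x$, $s>\gamma$, is equivalent to smoothness of
order $s$ at $x$ if and only if $\inf q^{\gamma/(s-\gamma)}|x-p/q|>0$. The
critical order is therefore $\gamma(1+1/\mu)$, where $\mu$ is the irrationality
exponent of $x$. We deduce a necessary and sufficient condition on the Caputo
derivatives for the fractional rates, a converse Voronovskaya theorem at one
point, and saturation at one point.
\end{abstract}

\section{Introduction}

Anastassiou \cite{A} introduced the quasi-interpolation neural network operators
$A_n$ induced by the error function, see \eqref{An} below, after treating the
logistic and hyperbolic tangent cases in \cite{Afrac}. His main result,
\cite[Theorem 30]{A}, concerns a non-integer $\alpha>0$,
$N=\lceil\alpha\rceil$, a function with $f^{(N)}\in L_\infty([a,b])$, and the
remainder
\begin{equation}\label{Rn}
R_n(f,x)=A_n(f,x)-f(x)-\sum_{j=1}^{N-1}\frac{f^{(j)}(x)}{j!}A_n((\cdot-x)^j,x).
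\end{equation}
For $0<\beta<1$ it bounds $|R_n(f,x)|$ by a multiple of $n^{-\alpha\beta}$ times
the moduli of continuity, at step $n^{-\beta}$, of the two Caputo derivatives
based at $x$, plus an exponentially small term. It is thus a sufficient
condition for a rate of convergence at the point $x$. Related asymptotic
expansions are in \cite{Avor}.

For general sigmoidal activations, Costarelli and Spigler \cite{CS} obtained
rates on Lipschitz classes from the discrete moments of the density. Coroianu,
Costarelli and Kadak \cite{CCK} gave modulus of continuity estimates governed by
the decay of the activation, and Costarelli and Vinti \cite{CV} gave
Voronovskaya formulae. The closest work in the converse direction is that of
Coroianu and Costarelli \cite{CC}, who characterize Lipschitz classes by the
order of approximation. Strong converse inequalities for sampling operators are
studied by Kolomoitsev \cite{K}. All the inverse theorems for these operators
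that we know of assume that the error is small in a norm over an interval. They
give no converse to an estimate at one point.

In this article we prove such a converse and find exactly at which irrational
points it holds. Let $f$ have global smoothness $\gamma$, let $P$ be a
polynomial, and let $s>\gamma$. Theorem \ref{main} says that at an irrational
$x\in(a,b)$ the equivalence
\[
A_n(f,x)-A_n(P,x)=O(n^{-s})\iff f(t)-P(t)=O(|t-x|^s)
\]
is valid for all such $f$ and $P$ if and only if
$|x-p/q|\ge c\,q^{-\gamma/(s-\gamma)}$ for some $c>0$ and all fractions $p/q$.
Arbitrarily high orders are covered. The proof rests on an inequality valid for
every continuous function, Theorem \ref{conv}.

This improves \cite[Theorem 30]{A} in two ways. Theorem \ref{direct} gives the
inequality at the endpoint $\beta=1$, with the best constants for every $n$, $x$
and $\alpha$. That step is elementary, and the passage to $1/n$ is the moment
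method of \cite{CS}. Theorem \ref{fracmain} then replaces the sufficient
condition by a necessary and sufficient one.

Some of our tools are classical. The iteration of a two-scale inequality follows
Berens and Lorentz \cite{BL}, and the comparison with polynomials on shrinking
intervals follows Campanato \cite{Ca}. Lemma \ref{samp} is a norming set
argument as in \cite{JSW}. The form of Theorem \ref{conv} is that of the
Stechkin--Marchaud inequalities of van Wickeren \cite{vW}. Exponents of the form
$\frac12(1+1/\mu)$ occur, for a different problem, in Jaffard's work on
Riemann's function \cite{J}.

\section{Basics}

The density function of \cite{A} is
\begin{equation}\label{chi}
\chi(t)=\frac14\bigl(\erf(t+1)-\erf(t-1)\bigr)
=\frac1{2\sqrt\pi}\int_{t-1}^{t+1}e^{-u^2}du .
\end{equation}
It is positive, even and decreasing on $[0,\infty)$. It is a Schwartz function,
that is, each of its derivatives decays faster than any power. Hence
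\begin{equation}\label{mom}
c_s:=\sup_{\theta\in\mathbb R}\sum_{j\in\mathbb Z}|j+\theta|^s\chi(j+\theta)<\infty,
\qquad s>0.
\end{equation}

\begin{definition}[\cite{A}]
For $f\in C([a,b])$, $x\in[a,b]$ and $n\in\mathbb N$ with
$\lceil na\rceil\le\lfloor nb\rfloor$, put
\begin{equation}\label{An}
A_n(f,x)=\frac1{V_n(x)}\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}
f\Bigl(\frac kn\Bigr)\chi(nx-k),\qquad
V_n(x)=\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}\chi(nx-k).
\end{equation}
\end{definition}

By \cite[Theorems 1 and 4]{A}, $\sum_{k\in\mathbb Z}\chi(t-k)=1$ and
$1\le1/V_n(x)<4.019$. Consequently
\begin{equation}\label{Amom}
A_n(|\cdot-x|^s,x)\le4.019\,c_s\,n^{-s},\qquad s>0.
\end{equation}

\begin{definition}
Let $r\in\mathbb N$, and let
$\omega_r(f,\delta)=\sup\{|\Delta_h^rf(t)|:0<h\le\delta,\ t,t+rh\in[a,b]\}$ be
the $r$th modulus of smoothness. For $0<\gamma\le r$, the class $\Lip(\gamma,r)$
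consists of the $f\in C([a,b])$ with $\omega_r(f,\delta)=O(\delta^\gamma)$ as
$\delta\to0$.
\end{definition}

We use three standard facts, see \cite[Chapters 2 and 6]{DL}. First,
$\Lip(N,N)$ is the class of $f\in AC^N([a,b])$ with
$f^{(N)}\in L_\infty([a,b])$, which is the class of \cite[Theorem 30]{A}.
Second, for $f\in C([a,b])$ and $0<w\le1$ there is $F\in C^r([a,b])$ with
\begin{equation}\label{Kfun}
\|f-F\|_\infty+w^r\|F^{(r)}\|_\infty\le C\,\omega_r(f,w),
\end{equation}
where $C$ depends only on $r,a,b$. Third, for $G\in C^r(I)$ on a compact
interval $I$,
\begin{equation}\label{inter}
\|G^{(i)}\|_{\infty,I}\le C\bigl(\|G\|_{\infty,I}+\|G^{(r)}\|_{\infty,I}\bigr),
\qquad0\le i\le r,
\end{equation}
where $C$ depends only on $r$ and the length of $I$.

The arithmetic of the point $x$ enters through the following quantities.

\begin{definition}
Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$. For irrational
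$x$, $M\in\mathbb N$ and $\gamma,s>0$, put
\begin{equation}\label{rho}
\frac1{\rho_x(M)}=\min_{q\in\mathbb N}\max\{q,M\langle qx\rangle\},\qquad
\kappa_{\gamma,s}(x)=\liminf_{q\to\infty}q^{2\gamma-s}\langle qx\rangle^{s-\gamma}.
\end{equation}
The irrationality exponent $\mu(x)\in[2,\infty]$ is the supremum of the $\nu$
for which $|x-p/q|<q^{-\nu}$ holds for infinitely many fractions $p/q$.
\end{definition}

\begin{remark}\label{kap}
If $s\le\gamma$, then $\kappa_{\gamma,s}(x)=\infty$. If $s>\gamma$ and
$\nu=\gamma/(s-\gamma)$, then
$\kappa_{\gamma,s}(x)=(\liminf q^{\nu-1}\langle qx\rangle)^{s-\gamma}$, so that
\begin{equation}\label{dio}
\kappa_{\gamma,s}(x)>0\iff
\inf_{p\in\mathbb Z,\,q\in\mathbb N}q^{\gamma/(s-\gamma)}\Bigl|x-\frac pq\Bigr|>0.
\end{equation}
Moreover $\kappa_{\gamma,s}(x)=\infty$ for $s<\gamma(1+1/\mu(x))$, and
$\kappa_{\gamma,s}(x)=0$ for $s>\gamma(1+1/\mu(x))$. One has $\mu(x)=2$ for
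almost every $x$ and, by Roth's theorem, for every algebraic irrational $x$, see
\cite{B}. For $s=3\gamma/2$, condition \eqref{dio} says that $x$ is badly
approximable.
\end{remark}

All squares below are closed and have sides parallel to the axes.

\begin{lemma}\label{latt}
Let $x$ be irrational. Then

i) $M^{-1/2}\le\rho_x(M)\le1$, and $\rho_x(M)\to0$ as $M\to\infty$;

ii) the set $Z_M=\{(k-nx,\,n/M):k,n\in\mathbb Z\}$ meets every square of side
$3\rho_x(M)$;

iii) $(\rho_x(M)/M)^\gamma$ is $O(M^{-s})$ if $\kappa_{\gamma,s}(x)>0$, and is
$o(M^{-s})$ if $\kappa_{\gamma,s}(x)=\infty$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_x(M)$. Clearly $\rho\le1$. Also $\rho\to0$, because
$M\langle qx\rangle\to\infty$ for each fixed $q$. The choice $q=1$ in
\eqref{rho} gives $M\rho\ge1$. By Dirichlet's theorem there are coprime $p,q$
with $1\le q\le M\rho$ and $|qx-p|<1/(M\rho)$. Then
$M\langle qx\rangle<1/\rho$, and \eqref{rho} forces $q\ge1/\rho$. Thus
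\[
1/\rho\le q\le M\rho,\qquad|qx-p|<1/q,
\]
which completes i).

Let $(\theta,\lambda)\in\mathbb R^2$. The interval $[M\lambda,M\lambda+M\rho]$
contains $q$ consecutive integers $n_1+l$, $0\le l<q$. Modulo $1$, the numbers
$lp/q$ run through all multiples of $1/q$. So there are such an $l$ and a
$k\in\mathbb Z$ with $|k-n_1x-lp/q-\theta|\le1/(2q)$. Since $l|x-p/q|<1/q$, the
integer $n=n_1+l$ satisfies $|k-nx-\theta|\le3\rho/2$ and
$|n/M-\lambda|\le\rho$. This is ii).

For $s\le\gamma$, iii) follows from i). Let $s>\gamma$ and
$\kappa_{\gamma,s}(x)>0$. Then $s\le3\gamma/2$ by Remark \ref{kap}. If $q_M$
attains the minimum in \eqref{rho}, then
\[
\rho^{-\gamma}=\rho^{-(2\gamma-s)}\rho^{-(s-\gamma)}
\ge q_M^{2\gamma-s}\langle q_Mx\rangle^{s-\gamma}M^{s-\gamma}.
\]
Here $q_M\to\infty$, since $\langle q_Mx\rangle\le1/(M\rho)\le M^{-1/2}$.
Therefore $\limsup M^s(\rho/M)^\gamma\le1/\kappa_{\gamma,s}(x)$.
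\end{proof}

We shall regard the network outputs at $x$ as samples, on $Z_M$, of one function
of two variables.

\begin{definition}
For $m\in\mathbb N$, let $X_m$ be the space of $g\in C(\mathbb R)$ with
\[
\|g\|_{(m)}:=\sup_{t\in\mathbb R}\frac{|g(t)|}{(1+|t|)^m}<\infty .
\]
For $g\in X_m$ and $L\ge1$ put $g_L(t)=g(t/L)$, and
\begin{equation}\label{T}
Tg(\theta,\lambda)=\sum_{j\in\mathbb Z}\chi(j+\theta)\,
g\Bigl(\frac{j+\theta}\lambda\Bigr),\qquad
(\theta,\lambda)\in\Sigma:=\mathbb R\times[1,2].
\end{equation}
We write $\|\cdot\|_E$ for the supremum norm on a set $E\subset\mathbb R^2$.
\end{definition}

By \eqref{mom}, with $C$ depending only on $m$,
\begin{equation}\label{Tb}
\|Tg\|_\Sigma\le C\|g\|_{(m)}.
\end{equation}
On polynomials this inequality can be reversed.

\begin{lemma}\label{poly}
There is $C$, depending only on $m$, such that $\|Q\|_{(m)}\le C\|TQ\|_\Sigma$
for every polynomial $Q$ of degree less than $m$.
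\end{lemma}

\begin{proof}
The space is finite dimensional, so it suffices to show that $T$ is injective on
it. If $Q(t)=\sum_la_lt^l$, then
\[
TQ(\theta,\lambda)=\sum_la_l\lambda^{-l}H_l(\theta),\qquad
H_l(\theta)=\sum_{j\in\mathbb Z}(j+\theta)^l\chi(j+\theta).
\]
The powers of $\lambda$ are linearly independent, so we need only show that no
$H_l$ vanishes identically. We have $H_0=1$. Let $l\ge1$. By \eqref{chi},
\[
\widehat\chi(\xi):=\int_{\mathbb R}\chi(t)e^{-i\xi t}dt=u(\xi)\sin\xi,\qquad
u(\xi)=\xi^{-1}e^{-\xi^2/4}.
\]
The $k$th Fourier coefficient of the $1$-periodic function $H_l$ is
$i^l\widehat\chi^{(l)}(2\pi k)$. By induction, $u^{(j)}/u$ is a Laurent
polynomial in $\xi$ with leading term $(-\xi/2)^j$. Since $\sin2\pi k=0$,
Leibniz' rule gives
\[
\widehat\chi^{(l)}(2\pi k)=l(-\pi k)^{l-1}u(2\pi k)\,(1+o(1)),\qquad k\to\infty .
\]
This is not zero for large $k$.
\end{proof}

The next estimate is the analytic core of the converse.

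\begin{theorem}\label{two}
There is $C_1$, depending only on $m$, such that for all $g\in X_m$ and $L\ge1$,
\begin{equation}\label{twoscale}
\|g_L\|_{(m)}\le C_1\bigl(L^{-m}\|g\|_{(m)}+\|Tg\|_\Sigma+\|Tg_L\|_\Sigma\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The constants in this proof depend only on $m$. Fix a nonnegative
$\varphi\in C^\infty(\mathbb R)$ with support in $(\frac12,1)$ and integral $1$.
For $|t|\le1$ and $\frac12\le h\le1$,
\[
Tg(t/h,1/h)=\sum_{j\in\mathbb Z}\chi(j+t/h)\,g(t+jh).
\]
As $h$ varies, the node with $j=0$ stays at $t$ and all the other nodes move. We
multiply by $\varphi(h)$, integrate, and substitute $v=t+jh$ in the terms with
$j\ne0$. This gives
\begin{equation}\label{mean}
\int\varphi(h)\,Tg(t/h,1/h)\,dh=W(t)g(t)+S(t),
\end{equation}
where, with $\Psi_j(t,h)=\varphi(h)\chi(j+t/h)$ extended by zero for
$h\notin(\frac12,1)$,
\[
W(t)=\int\Psi_0(t,h)\,dh,\qquad
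S(t)=\sum_{j\ne0}\frac1{|j|}\int_{\mathbb R}\Psi_j\Bigl(t,\frac{v-t}j\Bigr)g(v)\,dv .
\]
The function $W$ is smooth, does not depend on $g$, and satisfies
$W\ge\chi(2)>0$ on $[-1,1]$.

Since $\chi$ is a Schwartz function and $|t/h|\le2$, all partial derivatives of
$\Psi_j$ of order at most $m$ are bounded by $C|j|^{-m-2}$ for $|t|\le1$,
$j\ne0$. The same bound then holds for the $t$-derivatives of order at most $m$
of $\Psi_j(t,(v-t)/j)$. As functions of $v$, these are supported in an interval
of length $|j|/2$, on which $|g(v)|\le(|j|+2)^m\|g\|_{(m)}$. So we may
differentiate $S$ under the sum and the integral, and
\[
|S^{(i)}(t)|\le C\sum_{j\ne0}|j|^{-m-2}(|j|+2)^m\|g\|_{(m)}\le C\|g\|_{(m)},
\qquad|t|\le1,\ 0\le i\le m.
\]
Hence $U=-S/W$ belongs to $C^m([-1,1])$, and its derivatives of order
$0,\dots,m$ are bounded by $C\|g\|_{(m)}$. By \eqref{mean},
$|g-U|\le\|Tg\|_\Sigma/\chi(2)$ on $[-1,1]$.

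Let $Q$ be the Taylor polynomial of $U$ at $0$ of degree $m-1$. Then
\begin{equation}\label{gQ}
|g(t)-Q(t)|\le C\bigl(\|Tg\|_\Sigma+|t|^m\|g\|_{(m)}\bigr),\qquad t\in\mathbb R.
\end{equation}
For $|t|\le1$ this follows from Taylor's formula. For $|t|>1$, both $|g(t)|$ and
$|Q(t)|$ are at most $C|t|^m\|g\|_{(m)}$. Replacing $t$ by $t/L$ in \eqref{gQ},
we get
\[
\|g_L-Q_L\|_{(m)}\le C\bigl(\|Tg\|_\Sigma+L^{-m}\|g\|_{(m)}\bigr).
\]
By Lemma \ref{poly} and \eqref{Tb},
\[
\|Q_L\|_{(m)}\le C\|TQ_L\|_\Sigma\le C\|Tg_L\|_\Sigma+C\|g_L-Q_L\|_{(m)}.
\]
The last two estimates yield \eqref{twoscale}.
\end{proof}

It remains to bound $Tg$ by its samples.

\begin{lemma}\label{samp}
For $r\in\mathbb N$ there is $\varepsilon_r\in(0,1)$ with the following
property. Let $0<\rho\le\varepsilon_r$, and let $Z\subset\mathbb R^2$ meet every
square of side $3\rho$. If $g\in X_m$ and $G\in C^r(\mathbb R)$ with
$G,G^{(r)}\in X_m$, then
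\begin{equation}\label{sampl}
\|Tg\|_\Sigma\le2\|Tg\|_{Z\cap\Sigma}
+C\bigl(\rho^r\|g\|_{(m)}+\|g-G\|_{(m)}+\rho^r\|G^{(r)}\|_{(m)}\bigr),
\end{equation}
where $C$ depends only on $m$ and $r$.
\end{lemma}

\begin{proof}
By equivalence of norms and scaling, there is $B\ge1$, depending only on $r$,
such that
\[
|Q(y)-Q(z)|\le B\ell^{-1}|y-z|_\infty\|Q\|_J,\qquad y,z\in J,
\]
for every square $J$ of side $\ell$ and every polynomial $Q$ in two variables of
total degree less than $r$. Put $\varepsilon_r=1/(6B)$ and $\ell=6B\rho\le1$.
Each $y\in J$ lies in a subsquare of $J$ of side $3\rho$, and this subsquare
contains some $z\in Z$. So $\|Q\|_J\le\|Q\|_{Z\cap J}+\frac12\|Q\|_J$, that is,
\begin{equation}\label{norming}
\|Q\|_J\le2\|Q\|_{Z\cap J}.
\end{equation}

Put $E=\|G\|_{(m)}+\|G^{(r)}\|_{(m)}$. Using \eqref{inter} on the intervals
$[t,t+1]$, we get $\|G^{(i)}\|_{(m)}\le CE$ for $i\le r$. A partial derivative
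of order at most $r$ of the $j$th term of $TG$ is a fixed linear combination of
products
\[
\lambda^{-i_1}(j+\theta)^{i_2}\chi^{(i_3)}(j+\theta)\,
G^{(i_4)}\Bigl(\frac{j+\theta}\lambda\Bigr),\qquad
0\le i_1\le2r,\quad0\le i_2,i_3,i_4\le r.
\]
Hence $TG\in C^r(\Sigma)$, and its derivatives of order $r$ are bounded by $CE$.
On a square $J\subset\Sigma$ of side $\ell$, the function $TG$ is therefore
within $C\rho^rE$ of a Taylor polynomial of degree less than $r$. Such squares
cover $\Sigma$, so \eqref{norming} gives
\[
\|TG\|_\Sigma\le2\|TG\|_{Z\cap\Sigma}+C\rho^rE .
\]
Now \eqref{sampl} follows from \eqref{Tb}, applied to $g-G$, and from
$\|G\|_{(m)}\le\|g\|_{(m)}+\|g-G\|_{(m)}$.
\end{proof}

\section{Real Neural Network Approximation at a Point}

Our first result bounds a function near $x$ by the network outputs at $x$. The
modulus of smoothness on the right is taken at a step which is $o(1/n)$.

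\begin{theorem}\label{conv}
Let $x\in(a,b)$ be irrational, $r\in\mathbb N$ and $\sigma>0$. There are $C$ and
$n_0$, depending only on $x,a,b,r,\sigma$, such that for all $f\in C([a,b])$ and
all integers $M\ge2n_0$,
\begin{equation}\label{SM}
\max_{|t-x|\le1/M}|f(t)|\le\frac C{M^\sigma}\Bigl\{\|f\|_\infty+
\max_{n_0\le n\le M}n^\sigma\Bigl[|A_n(f,x)|
+\omega_r\Bigl(f,\frac{\rho_x(n)}n\Bigr)\Bigr]\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix an integer $m>\sigma$ and $d>0$ with $[x-2d,x+2d]\subset(a,b)$. Fix
$\zeta\in C^\infty(\mathbb R)$ with $0\le\zeta\le1$, equal to $1$ on $[-d,d]$
and supported in $(-2d,2d)$. Put $g(t)=\zeta(t)f(x+t)$, extended by zero. For
integers $M\ge1/d$ put $u(M)=\|g_M\|_{(m)}\le\|f\|_\infty$ and
\[
e(M)=\max_{M\le n\le2M}|A_n(f,x)|+\omega_r\Bigl(f,\frac{\rho_x(M)}M\Bigr)
+\frac{\|f\|_\infty}{M^m}.
\]
We claim that, if $\rho=\rho_x(M)\le\varepsilon_r$, then
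\begin{equation}\label{claim}
\|Tg_M\|_\Sigma\le C_2\bigl(\rho^ru(M)+e(M)\bigr),
\end{equation}
with $C_2$ independent of $f$ and $M$.

A point of $Z_M\cap\Sigma$ has the form $(k-nx,n/M)$ with $M\le n\le2M$, and
\[
Tg_M\Bigl(k-nx,\frac nM\Bigr)=\sum_{j\in\mathbb Z}\chi(nx-j)\,g\Bigl(\frac jn-x\Bigr).
\]
This sum differs from $V_n(x)A_n(f,x)$ only in the terms with $|j-nx|>nd$. By
\eqref{mom}, the difference is at most $c_m(nd)^{-m}\|f\|_\infty$. Hence
\begin{equation}\label{e1}
\|Tg_M\|_{Z_M\cap\Sigma}\le Ce(M).
\end{equation}
Next let $w=\rho/M$, take $F$ as in \eqref{Kfun}, and put $G(t)=\zeta(t)F(x+t)$.
Then $\|g-G\|_\infty\le C\omega_r(f,w)$. Also
$\rho^r(G_M)^{(r)}(t)=w^rG^{(r)}(t/M)$. For $|t|\le dM$ this is bounded by
$C\omega_r(f,w)$. For all $t$, by Leibniz' rule, \eqref{inter} and \eqref{Kfun},
it is bounded by $Cw^r(\|F\|_\infty+\|F^{(r)}\|_\infty)\le C\|f\|_\infty$. Since
$(1+|t|)^{-m}\le(dM)^{-m}$ for $|t|>dM$, we obtain
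\begin{equation}\label{e2}
\|g_M-G_M\|_{(m)}+\rho^r\|(G_M)^{(r)}\|_{(m)}\le Ce(M).
\end{equation}
By Lemma \ref{latt} ii), Lemma \ref{samp} applies to $g_M$, $G_M$ and $Z_M$.
Together with \eqref{e1} and \eqref{e2} it gives \eqref{claim}.

Choose an integer $L\ge2$ with $C_1L^{-m}\le\frac14L^{-\sigma}$. By Lemma
\ref{latt} i), there is an integer $n_0\ge1/d$ such that
$\rho_x(M)\le\varepsilon_r$ and $C_1C_2\rho_x(M)^r\le\frac14L^{-\sigma}$ for all
$M\ge n_0$. We apply Theorem \ref{two} to $g_M$, and \eqref{claim} at $M$ and at
$LM$. For $M\ge n_0$ this gives
\[
u(LM)\le\tfrac12L^{-\sigma}u(M)+\tfrac14u(LM)+C_1C_2\bigl(e(M)+e(LM)\bigr).
\]
With $M_i=L^in_0$ and $v_i=M_i^\sigma u(M_i)$, it follows that
\[
v_{i+1}\le\tfrac23v_i+C\bigl(M_i^\sigma e(M_i)+M_{i+1}^\sigma e(M_{i+1})\bigr).
\]
Summing a geometric series, we find
\begin{equation}\label{vi}
v_i\le n_0^\sigma\|f\|_\infty+C\max_{0\le l\le i}M_l^\sigma e(M_l).
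\end{equation}

Finally let $M\ge2n_0$, and choose $i$ with $2M_i\le M<2LM_i$. As $m>\sigma$,
the right side of \eqref{vi} is at most a constant times the expression in
braces in \eqref{SM}. For $|t|\le1/M$ we have
\[
|f(x+t)|=|g_{M_i}(M_it)|\le2^mu(M_i)\le2^m(2L)^\sigma M^{-\sigma}v_i ,
\]
and \eqref{SM} follows.
\end{proof}

We can now state the principal theorem.

\begin{theorem}\label{main}
Let $r\in\mathbb N$, $0<\gamma\le r$, $s>0$, and let $x\in(a,b)$ be irrational.
For $f\in\Lip(\gamma,r)$ and a polynomial $P$ consider the statements
\begin{align}
A_n(f,x)-A_n(P,x)&=O(n^{-s}),&&n\to\infty,\label{SA}\\
f(t)-P(t)&=O(|t-x|^s),&&t\to x.\label{SB}
\end{align}

i) \eqref{SB} implies \eqref{SA}. The same holds with $o$ in place of $O$ in
both.

ii) If $\kappa_{\gamma,s}(x)>0$, then \eqref{SA} implies \eqref{SB}. If
$\kappa_{\gamma,s}(x)=\infty$, the same holds with $o$ in place of $O$ in both.

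iii) If $\kappa_{\gamma,s}(x)=0$, there is $f\in\Lip(\gamma,r)$ with
$|f(t)|\le|t-x|^\gamma$ and $A_n(f,x)=o(n^{-s})$ for which \eqref{SB} fails for
every $P$. If $s>\gamma(1+1/\mu(x))$, then $f$ can be chosen so that
$A_n(f,x)$ tends to zero faster than every power of $1/n$.

Thus \eqref{SA} and \eqref{SB} are equivalent for all $f\in\Lip(\gamma,r)$ and
all $P$ if and only if $\kappa_{\gamma,s}(x)>0$.
\end{theorem}

\begin{proof}
i) As $f-P$ is bounded, \eqref{SB} gives $|f(t)-P(t)|\le C|t-x|^s$ on $[a,b]$.
In the case of $o$ we have, for each $\varepsilon>0$,
$|f(t)-P(t)|\le\varepsilon|t-x|^s+C_\varepsilon|t-x|^{s+1}$ on $[a,b]$. Both
assertions now follow from \eqref{Amom}.

ii) We have $f-P\in\Lip(\gamma,r)$. Apply Theorem \ref{conv} to $f-P$ with
$\sigma=s+1$. By \eqref{SA} and Lemma \ref{latt} iii), the square bracket in
\eqref{SM} is $O(n^{-s})$. So the expression in braces is $O(M)$, and
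$\max_{|t-x|\le1/M}|f(t)-P(t)|=O(M^{-s})$. This is \eqref{SB}. In the case of
$o$, the bracket is $o(n^{-s})$ and the expression in braces is $o(M)$.

iii) We place bumps in the gaps which the nodes $k/n$ leave next to good rational
approximations of $x$. Since $\kappa_{\gamma,s}(x)=0$, there are fractions
$p_i/q_i$ such that
\[
h_i:=\Bigl|x-\frac{p_i}{q_i}\Bigr|\to0,\qquad
\Lambda_i:=\bigl(q_i^\gamma h_i^{s-\gamma}\bigr)^{-1/(2\gamma)}\to\infty .
\]
Passing to a subsequence, we may assume that $\Lambda_i\ge2$,
$h_{i+1}\le h_i/4$ and $[x-2h_1,x+2h_1]\subset[a,b]$. Put
\begin{equation}\label{wi}
w_i=\frac{h_i}{q_i\Lambda_i}\le\frac{h_i}2,\qquad\text{so that}\qquad
w_i^\gamma=\Lambda_i^\gamma h_i^s .
\end{equation}
Take $\psi\in C^\infty(\mathbb R)$, supported in $(-1,1)$, with $0\le\psi\le1$,
$\psi(0)=0$ and $\psi(\frac12)=1$. Define
\[
f=\sum_if_i,\qquad f_i(t)=w_i^\gamma\,\psi\Bigl(\frac{t-p_i/q_i}{w_i}\Bigr).
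\]
The support of $f_i$ lies in $\{h_i/2<|t-x|<3h_i/2\}$, and these sets are
disjoint. Hence $0\le f(t)\le|t-x|^\gamma$ and $f$ is continuous. Further,
\[
|\Delta_h^rf_i(t)|\le C\min\{w_i^\gamma,\,w_i^{\gamma-r}h^r\}\le Ch^\gamma ,
\]
and at most $r+1$ of the $f_i$ contribute to a given difference
$\Delta_h^rf(t)$. So $f\in\Lip(\gamma,r)$.

At $t_i=p_i/q_i+w_i/2$ we have
$f(t_i)\ge(2/3)^s\Lambda_i^\gamma|t_i-x|^s$, so $f(t)$ is not $O(|t-x|^s)$.
Suppose that \eqref{SB} holds for some $P$. Since $f(p_i/q_i)=0$, we get
$P(p_i/q_i)=O(h_i^s)$. So $P$ vanishes at $x$ to order at least $s$, and then
$f(t)=O(|t-x|^s)$, a contradiction.

To estimate $A_n(f,x)$, put $y_n=\inf_i\max\{\Lambda_i,nh_i\}$. Then
$y_n\to\infty$, because $\Lambda_i\to\infty$ and each $h_i$ is positive. If
$f_i(k/n)\ne0$, then $k/n\ne p_i/q_i$, and therefore
\[
\frac1{nq_i}\le\Bigl|\frac kn-\frac{p_i}{q_i}\Bigr|<w_i .
\]
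By \eqref{wi} this gives $\Lambda_i<nh_i$. Hence $y_n\le nh_i<2|k-nx|$, and for
every $l>0$,
\[
n^sf_i(k/n)\le\Lambda_i^\gamma(nh_i)^s\le(2|k-nx|)^{s+\gamma}
\le y_n^{-l}\,(2|k-nx|)^{s+\gamma+l}.
\]
Summing over $k$ and using \eqref{mom}, we obtain
\begin{equation}\label{small}
0\le n^sA_n(f,x)\le4.019\cdot2^{s+\gamma+l}c_{s+\gamma+l}\;y_n^{-l}\to0 .
\end{equation}

Lastly let $s>s'>\gamma(1+1/\mu(x))$. Then $\kappa_{\gamma,s'}(x)=0$, and the
fractions can be chosen with $q_i^\gamma h_i^{s'-\gamma}\le1$. This gives
$\Lambda_i\ge h_i^{-\eta}$ with $\eta=(s-s')/(2\gamma)$, whence
$y_n\ge n^{\eta/(1+\eta)}$. Since $l$ is arbitrary in \eqref{small}, the last
assertion follows.
\end{proof}

Integer orders give a converse of Voronovskaya's formula, and a saturation
theorem, at one point.

\begin{corollary}\label{sat}
Let $l\in\mathbb N$, let $x\in(a,b)$ be irrational, and let
$f\in\Lip(\gamma,r)$, where $\gamma\ge l$ or $\gamma(1+1/\mu(x))>l$. For real
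numbers $a_1,\dots,a_l$, the expansion
\[
A_n(f,x)=f(x)+\sum_{j=1}^la_jA_n((\cdot-x)^j,x)+o(n^{-l})
\]
holds if and only if $f(t)=f(x)+\sum_{j=1}^la_j(t-x)^j+o(|t-x|^l)$. For $l=1$ we
get in particular
\begin{equation}\label{satu}
A_n(f,x)-f(x)=o(1/n)\iff f'(x)\text{ exists and equals }0 .
\end{equation}
If $\gamma(1+1/\mu(x))<l$, the equivalence fails for some $f\in\Lip(\gamma,r)$,
with all $a_j=0$.
\end{corollary}

\begin{proof}
Use Theorem \ref{main} with $s=l$, and Remark \ref{kap}.
\end{proof}

For example, at an algebraic irrational point \eqref{satu} holds for all
H\"older functions of exponent greater than $2/3$, and $2/3$ cannot be lowered.

\begin{remark}
Irrationality cannot simply be dropped. If $x\in(a,b)$, $2x\in\mathbb Z$ and
$f(t)=t-x$, then $\sum_{k\in\mathbb Z}f(k/n)\chi(nx-k)=0$ by symmetry. So
$A_n(f,x)$ decays faster than every power of $1/n$, although $f'(x)=1$. We do
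not decide the converse at the other rational points or at the endpoints, nor
its $o$ form when $0<\kappa_{\gamma,s}(x)<\infty$.
\end{remark}

\section{Fractional Neural Network Approximation at a Point}

Throughout this section, as in \cite[Theorem 30]{A}, $\alpha>0$,
$\alpha\notin\mathbb N$, $N=\lceil\alpha\rceil$, and $f\in AC^N([a,b])$ with
$f^{(N)}\in L_\infty([a,b])$. Let $P_x$ be the Taylor polynomial of $f$ at $x$
of degree $N-1$. Then \eqref{Rn} reads $R_n(f,x)=A_n(f-P_x,x)$.

\begin{definition}
The left and right Caputo derivatives based at $x$ are
\begin{align*}
D_{*x}^\alpha f(t)&=\frac1{\Gamma(N-\alpha)}\int_x^t(t-v)^{N-\alpha-1}f^{(N)}(v)\,dv,
&&x\le t\le b,\\
D_{x-}^\alpha f(t)&=\frac{(-1)^N}{\Gamma(N-\alpha)}\int_t^x(v-t)^{N-\alpha-1}f^{(N)}(v)\,dv,
&&a\le t\le x.
\end{align*}
We write $D^+(u)=D_{*x}^\alpha f(x+u)$ and $D^-(u)=D_{x-}^\alpha f(x-u)$, and
\[
\omega_x^+(\delta)=\omega_1(D_{*x}^\alpha f,\delta)_{[x,b]},\qquad
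\omega_x^-(\delta)=\omega_1(D_{x-}^\alpha f,\delta)_{[a,x]}.
\]
For $h>0$ with $x\pm h\in[a,b]$, the Ces\`aro means of order $\alpha$ of these
derivatives are
\begin{equation}\label{ces}
\mathcal C_x^\pm(h)=\frac\alpha{h^\alpha}\int_0^h(h-u)^{\alpha-1}D^\pm(u)\,du .
\end{equation}
\end{definition}

Since $D^\pm(0)=0$, we have $|\mathcal C_x^\pm(h)|\le\omega_x^\pm(h)$. The left
and right fractional Taylor formulae (\cite[p.~54]{D}, \cite{Aright}; see
\cite[(88), (89)]{A}) state that
\begin{equation}\label{tay}
(f-P_x)(x\pm h)=\frac{h^\alpha}{\Gamma(\alpha+1)}\,\mathcal C_x^\pm(h).
\end{equation}

We begin with the sharp form of the direct estimate.

\begin{theorem}\label{direct}
Let $x\in[a,b]$ and $\lceil na\rceil\le\lfloor nb\rfloor$. Put
\[
\Theta(y)=\sum_{l=0}^\infty(y-l)_+^\alpha,\qquad
K_n^\pm(x)=\frac1{V_n(x)}\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}
\Theta(\pm(k-nx))\,\chi(nx-k).
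\]
Then

i)
\begin{equation}\label{best}
|R_n(f,x)|\le\frac{K_n^-(x)\,\omega_x^-(1/n)+K_n^+(x)\,\omega_x^+(1/n)}
{\Gamma(\alpha+1)\,n^\alpha},
\end{equation}
and $K_n^-(x)+K_n^+(x)\le4.019\,(c_\alpha+c_{\alpha+1})$;

ii) for each $n$, $x$ and $\alpha$, neither $K_n^-(x)$ nor $K_n^+(x)$ can be
replaced in \eqref{best} by a smaller nonnegative number;

iii)
\begin{equation}\label{full}
|A_n(f,x)-f(x)|\le4.019\Bigl\{\sum_{j=1}^{N-1}\frac{c_j|f^{(j)}(x)|}{j!\,n^j}
+\frac{c_\alpha+c_{\alpha+1}}{\Gamma(\alpha+1)\,n^\alpha}
\max_\pm\omega_x^\pm\Bigl(\frac1n\Bigr)\Bigr\},
\end{equation}
and the supremum over $x$ of the right side bounds $\|A_nf-f\|_\infty$.
\end{theorem}

\begin{proof}
From $D^\pm(0)=0$ we get $|D^\pm(u)|\le\lceil nu\rceil\,\omega_x^\pm(1/n)$. Here
$\lceil nu\rceil$ is the number of integers $l\ge0$ with $l/n<u$. So \eqref{ces}
and \eqref{tay} give
\[
|(f-P_x)(x\pm h)|\le\frac{\omega_x^\pm(1/n)}{\Gamma(\alpha+1)}
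\sum_{l\ge0}\Bigl(h-\frac ln\Bigr)_+^\alpha
=\frac{\omega_x^\pm(1/n)\,\Theta(nh)}{\Gamma(\alpha+1)\,n^\alpha}.
\]
Applying $A_n$ yields \eqref{best}. The bound for the constants follows from
\eqref{Amom}, since $\Theta(y)\le\lceil y\rceil y^\alpha\le y^\alpha+y^{\alpha+1}$
for $y\ge0$. Part iii) follows from i), \eqref{Rn} and \eqref{Amom}.

For ii), let $\eta\in C^\infty(\mathbb R)$ be nondecreasing, equal to $0$ on
$(-\infty,\varepsilon/2]$ and to $1$ on $[\varepsilon,\infty)$. Put
\[
E(u)=\sum_{l\ge0}\eta\Bigl(u-\frac ln\Bigr),\qquad
f(t)=\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}E(t-x-v)\,dv .
\]
The function $f$ is smooth and vanishes for $t\le x+\varepsilon/2$, so $P_x=0$
and $\omega_x^-=0$. With $I^\nu$ the Riemann--Liouville integral based at $0$,
we have $D^+=I^{N-\alpha}I^\alpha E^{(N)}=E$. The function $E$ is nondecreasing
and $E(u+1/n)-E(u)=\eta(u+1/n)\le1$. Hence $\omega_x^+(1/n)\le1$. As
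$\varepsilon\to0$, $E(u)\to\lceil nu\rceil$ boundedly on $[0,b-a]$, so that
$R_n(f,x)\to K_n^+(x)/(\Gamma(\alpha+1)n^\alpha)$. Thus $K_n^+(x)$ cannot be
lowered. The function $f(2x-t)$ shows the same for $K_n^-(x)$.
\end{proof}

The moduli in \eqref{best} cannot be bounded by the remainders at $x$. Indeed,
for $f(t)=(t-y)_+^N$ with $x<y<b$, the remainder $R_n(f,x)$ decays faster than
every power of $1/n$, while $\omega_x^+(\delta)\ge c\,\delta^{N-\alpha}$ for
small $\delta$. The quantities which govern the rate are the means \eqref{ces}.
By Taylor's formula, \eqref{Amom} and \eqref{tay}, we always have
$R_n(f,x)=O(n^{-N})$ and $\mathcal C_x^\pm(h)=O(h^{N-\alpha})$. Our main
fractional theorem treats the faster rates.

\begin{theorem}\label{fracmain}
Let $x\in(a,b)$ be irrational.

i) $R_n(f,x)=o(n^{-N})$ if and only if
$|\mathcal C_x^-(h)|+|\mathcal C_x^+(h)|=o(h^{N-\alpha})$ as $h\to0$.

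ii) Let $\tau>N-\alpha$. The equivalence
\begin{equation}\label{equiv}
R_n(f,x)=O(n^{-\alpha-\tau})\iff
|\mathcal C_x^-(h)|+|\mathcal C_x^+(h)|=O(h^\tau)
\end{equation}
holds for all $f\in AC^N([a,b])$ with $f^{(N)}\in L_\infty([a,b])$ if and only
if
\begin{equation}\label{fdio}
\inf_{p\in\mathbb Z,\,q\in\mathbb N}q^{N/(\alpha+\tau-N)}\Bigl|x-\frac pq\Bigr|>0 .
\end{equation}

iii) Let $\tau>N-\alpha$ and assume \eqref{fdio}. Then
$A_n(f,x)-f(x)=O(n^{-\alpha-\tau})$ if and only if $f^{(j)}(x)=0$ for
$j=1,\dots,N-1$ and $|\mathcal C_x^-(h)|+|\mathcal C_x^+(h)|=O(h^\tau)$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{main} with $\gamma=r=N$. For i) take $s=N$ and $P=P_x$.
Then $\kappa_{N,N}(x)=\infty$, and the assertion follows from \eqref{tay}.

For ii) take $s=\alpha+\tau$ and $P=P_x$. By \eqref{tay}, the two sides of
\eqref{equiv} are \eqref{SA} and \eqref{SB}. By \eqref{dio}, condition
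\eqref{fdio} means that $\kappa_{N,s}(x)>0$. If it holds, parts i) and ii) of
Theorem \ref{main} give \eqref{equiv}. If it fails, the function of Theorem
\ref{main} iii) has $P_x=0$, because $|f(t)|\le|t-x|^N$, and it violates
\eqref{equiv}.

For iii) take the constant polynomial $P=f(x)$. The stated rate is then
equivalent to $f(t)-f(x)=O(|t-x|^s)$. As $s>N$, this holds exactly when $P_x$ is
constant and $f(t)-P_x(t)=O(|t-x|^s)$. Now use \eqref{tay}.
\end{proof}

Part iii) shows that the vanishing of the derivatives assumed in
\cite[Theorem 30 ii)]{A} is necessary for these rates. The rate emphasized there
is $n^{-(\alpha+1)\beta}$, $\beta<1$, and its endpoint corresponds to $\tau=1$.

\begin{corollary}
Consider the assertion that, for every $f$ as above, $R_n(f,x)=O(n^{-\alpha-1})$
holds if and only if $|\mathcal C_x^-(h)|+|\mathcal C_x^+(h)|=O(h)$. Among the
irrational $x\in(a,b)$ it is true

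i) for almost every $x$ and for every algebraic $x$, if $\alpha<\frac12$ or
$\alpha>1$;

ii) exactly for the badly approximable $x$, if $\alpha=\frac12$;

iii) for no $x$, if $\frac12<\alpha<1$.
\end{corollary}

\begin{proof}
In the three cases the exponent $N/(\alpha+1-N)$ in \eqref{fdio} is greater
than, equal to, and less than $2$, respectively. Apply Remark \ref{kap}.
\end{proof}

\section{Complex Neural Network Approximation at a Point}

The operators act on a complex valued function through its real and imaginary
parts. We include here the operator on the whole line from \cite{A},
\[
B_n(f,x)=\sum_{k\in\mathbb Z}f\Bigl(\frac kn\Bigr)\chi(nx-k),
\]
which is defined for every continuous $f$ of polynomial growth.

\begin{theorem}
Theorem \ref{main} holds for complex valued $f$ and $P$. It also holds with
$B_n$ in place of $A_n$, for bounded continuous $f:\mathbb R\to\mathbb C$ whose
restriction to $[a,b]$ belongs to $\Lip(\gamma,r)$.
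\end{theorem}

\begin{proof}
Each of \eqref{SA}, \eqref{SB}, their $o$ forms, and membership in
$\Lip(\gamma,r)$ holds exactly when it holds for both the real and the imaginary
parts. This gives the first assertion. For the second,
$B_n(f-P,x)-V_n(x)A_n(f-P,x)$ is a sum over nodes with
$|k-nx|>n\min\{x-a,b-x\}$. By \eqref{mom} it decays faster than every power of
$1/n$. Since $1\le1/V_n(x)<4.019$, statement \eqref{SA} and its $o$ form are the
same for the two operators. The function in Theorem \ref{main} iii) is extended
by zero.
\end{proof}

\begin{remark}
The explicit form of $\chi$ was used only in Lemma \ref{poly} and in the value
$4.019$. The logistic and hyperbolic tangent densities of \cite{Afrac} are also
positive even Schwartz functions, decreasing on $[0,\infty)$, whose integer
translates sum to $1$. Their Fourier transforms are $c\sin\xi/\sinh(c\xi)$, with
$c=\pi$ and $c=\pi/2$. For $l\ge1$, the $l$th derivative at $\xi=2\pi k$ is
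\[
2c\,e^{-2\pi ck}\bigl(\operatorname{Im}(i-c)^l+o(1)\bigr),\qquad k\to\infty .
\]
Here $\operatorname{Im}(i-c)^l\ne0$, since it is a nonzero integer polynomial in
the transcendental number $c$. So Lemma \ref{poly}, and with it every theorem
above, holds for these two activations as well, with $1/\chi(1)$ in place of
$4.019$.
\end{remark}

\end{document}
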